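# A cubic law for the sensitivity of strongly stable stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $f(x)$ subject to $G(x)\in K$, where $f$ and $G$ are of class $C^2$ on $\mathbb R^n$ and $K\subset\mathbb R^m$ is any closed convex set. Let $\bar x$ be a stationary solution which is strongly stable in Kojima's sense and satisfies Robinson's constraint qualification. Neither linear independence nor local minimality is assumed. In the worst case the solution is then only Hölder continuous of order $1/2$ in the data. We show that a Lipschitz estimate nevertheless holds in the mean. Add the same random affine perturbation, uniformly distributed on a small cube, to two nearby problems. The probability that their solutions differ by more than $L$ times the $C^2$-distance of the data is $O(L^{-3})$. Hence, after almost every small affine perturbation, the solution of a Lipschitz family of nearby problems lies in $W^{1,q}$ for all $q<3$, and solution paths are Hölder continuous of every order below $2/3$. Neither $3$ nor $2/3$ can be increased. For finitely many equations and inequalities, with $k$ constraints active at such a point $\bar x$, we obtain a complete alternative. Either a general position condition holds and the dependence is Lipschitz, or the tail of the condition number has the exact exponent $3+\max\{0,n-k\}$.

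*Key words:* Stationary point, strong stability, degenerate constraints, Lipschitz continuity, condition number, Sobolev regularity.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of $\mathbb R^m$. With each $C^2$-mapping $g=(f,G):\mathbb R^n\to\mathbb R\times\mathbb R^m$ we associate the problem

$$P(g):\qquad \text{minimize } f(x)\quad\text{s.t.}\quad G(x)\in K .$$

This covers nonlinear, second-order cone and semidefinite programs. A point $x$ is a *stationary solution* of $P(g)$, with *multiplier* $y$, if

$$\nabla f(x)+G'(x)^Ty=0,\qquad y\in N_K(G(x)),$$

where $N_K(u)$ is the normal cone to $K$ at $u$ (empty for $u\notin K$).

Kojima [13] calls a stationary solution *strongly stable* if it has a locally unique continuation $x(g)$, depending continuously on $g$, under all $C^2$-small changes of the data. For nonlinear programs satisfying the Linear Independence Constraint Qualification (LICQ), Jongen, Klatte and Tammer [11] proved that this topological property implies

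$$|x(g_1)-x(g_2)|\le L\,\|g_1-g_2\| , \tag{1}$$

where $\|\cdot\|$ is a local $C^2$-norm. Their last remark recalls Robinson's example [21], which shows that (1) may fail under the Mangasarian–Fromovitz Constraint Qualification (MFCQ). Our aim is to find out what takes the place of (1) in the degenerate case, and for arbitrary $K$. Since multipliers need not be unique, we study the primal solution only.

Let $\bar x$ be strongly stable and satisfy Robinson's constraint qualification, which for nonlinear programs is MFCQ. For $\pi=(a,b,B)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^{m\times n}$ put

$$(g+\pi)(x)=\bigl(f(x)-\langle a,x-\bar x\rangle,\ G(x)+b+B(x-\bar x)\bigr).$$

Let the entries of $\pi$ be independent and uniformly distributed on $(-\nu,\nu)$, with $\nu$ small. Our main result, Theorem 3.1, says that for all $g_1,g_2$ near the given data and all $L>0$,

$$\operatorname{Prob}\bigl\{|x(g_1+\pi)-x(g_2+\pi)|>L\,\|g_1-g_2\|\bigr\}\le \frac{C}{\nu^2L^{3}} . \tag{2}$$

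Thus (1) remains true in the $q$th mean for each $q<3$. The exponent depends neither on the dimensions, nor on $K$, nor on the type of degeneracy. It is attained in Robinson's example. As a consequence, almost every small affine perturbation of a Lipschitz path of nearby problems has a solution path of finite length, which is Hölder continuous of every order below $2/3$. For a suitable $K\subset\mathbb R^2$ no order above $2/3$ is possible. For nonlinear programs we also decide, at every strongly stable point with MFCQ, whether (1) holds, and we compute the exact tail exponent of the condition number when it does not.

Earlier results on the degenerate case are of three kinds.

- *Worst-case estimates.* Hölder estimates of order $1/2$ under second-order conditions go back to Daniel [4] and Gfrerer [8]; see [2, 9, 18] for general constraints. For nonlinear programs there is also a Lipschitz estimate at each fixed problem [21], whose constant need not be locally bounded. A recent survey is [15].
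- *Conditions that restore Lipschitz continuity* for a given parametrization. Examples are the constant rank condition [14, 19] and the criteria of Klatte and Kummer [12].
- *Genericity theorems* [6, 10, 23]. For smooth or semialgebraic constraints they show that degeneracy is exceptional, or occurs only in a few standard forms.

To our knowledge, none of these results bounds the distribution of the sensitivity near a degenerate problem. Estimate (2) does so, and it needs no stratification of $K$.

We borrow several ideas. Measuring a condition number after a small random perturbation is the viewpoint of smoothed analysis [22], and integration over the solution manifold is a standard tool in the probabilistic study of condition numbers [3]. Low-rank perturbations are used to destroy regularity in [5]. We parametrize a monotone relation as Minty does [17]. Finally, we exploit that determinants depend very simply on rank-one changes, as in [11, Lemma 3.2], and we average over one such change, as is done for random operators in [1]. The decisive observation is identity (14) below: a partial derivative of the solution is, up to a constant factor, the logarithmic derivative of a quadratic polynomial in one entry of $B$.

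Section 2 derives from strong stability an inequality between the solutions of two problems. Section 3 proves (2), and Section 4 treats nonlinear programs and sharpness.

We write $|\cdot|$ for Euclidean norms and the associated operator norms, and $\mathbb B$ for a closed unit ball. For two objects $p,p'$ we put $\Delta p=p'-p$. The letters $c,C$ denote positive constants which may change from line to line. We use the area formula and Stepanov's theorem [7, 3.2.3 and 3.1.9]. The latter says that a mapping is differentiable at almost every point at which its difference quotients are bounded. We also use the following elementary fact.

(F) *A compact subset of $\mathbb R\times\mathbb R^d$ which projects onto an interval and has convex fibres is connected.*

## 2. A two-point inequality

Let $\bar x$ be a stationary solution of $P(\bar g)$, where $\bar g=(\bar f,\bar G)$. We translate so that $\bar x=0$, and put $\bar u=\bar G(0)$, $\bar A=\bar G'(0)$. Given $R>0$, let

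$$\|g\|=\max_{|x|\le R}\max\{|f|,|\nabla f|,|\nabla^2f|,|G|,|G'|,|G''|\},\qquad U_\mu=\{g:\|g-\bar g\|<\mu\}.$$

**Definition 2.1** (cf. [13]). The point $\bar x$ is *strongly stable* if, for some $R>0$, each $P(g)$ with $\|g-\bar g\|$ sufficiently small has exactly one stationary solution $x(g)$ in $R\mathbb B$, and $x(g)\to\bar x$ as $\|g-\bar g\|\to0$.

Our standing hypothesis is:

(H) *$\bar x$ is strongly stable, and $0\in\operatorname{int}(\bar u+\bar A\,\mathbb R^n-K)$.*

The second part is Robinson's constraint qualification [20]. We fix $R$ as in Definition 2.1. Unless stated otherwise, constants depend only on $\bar g$, $K$ and $R$.

**Theorem 2.1.** *Suppose* (H). *Then there are positive numbers $\mu,M,\gamma,\Gamma$ with the following property. If $g_1,g_2\in U_\mu$ and $y_i$ is any multiplier of $x_i=x(g_i)$, then $|x_i|<R$, $|y_i|\le M$ and*

$$|x_2-x_1|^2\le\gamma\,\langle y_2-y_1,\ G_2(x_1)-G_1(x_1)\rangle+\Gamma\,\|g_2-g_1\|^2 . \tag{3}$$

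For strongly convex problems, inequalities of this type follow from monotonicity. Here no second-order condition is given, and $\bar x$ may be a saddle point. We need two lemmas, the first of which is standard.

**Lemma 2.1.** *There is $r_0>0$ such that, whenever $u\in K$, $|u-\bar u|\le r_0$ and $|A-\bar A|\le r_0$:*

(a) *$\lambda r_0\mathbb B\subset u+A(\lambda\mathbb B)-K$ for $0\le\lambda\le1$;*

(b) *$r_0|y|\le|A^Ty|$ for all $y\in N_K(u)$.*

**Proof.** The convex set $\bar u+\bar A\mathbb B-K$ is absorbing by (H), so it contains some ball $3r_0\mathbb B$. The support function of the closed convex set $u+A\mathbb B-K$ is then at least $r_0$ on the unit sphere. This gives (a) for $\lambda=1$. The general case follows because $\lambda(u-K)\subset u-K$. For $y\in N_K(u)$, the function $\langle y,\cdot\rangle$ is at least $-|A^Ty|$ on $u+A\mathbb B-K$, and this gives (b). □

For a triple $T=(x,u,y)$ with $y\in N_K(u)$ we define the residuals

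$$v=\nabla\bar f(x)+\bar G'(x)^Ty,\qquad w=u-\bar G(x).$$

We call $T$ *$\varepsilon$-small* if $|x|,|v|,|w|\le\varepsilon$. For sufficiently small $\varepsilon$, Lemma 2.1(b) bounds $|y|$ uniformly. For two such triples put

$$\rho=|\Delta x|,\qquad\tau=|\Delta y|,\qquad Q(T,T')=\langle\Delta v,\Delta x\rangle+\langle\Delta y,\Delta w\rangle .$$

Substitution gives

$$Q-\langle\Delta y,\Delta u\rangle=\langle\Delta\nabla\bar f,\Delta x\rangle+\langle y',\bar G'(x')\Delta x-\Delta\bar G\rangle-\langle y,\bar G'(x)\Delta x-\Delta\bar G\rangle . \tag{4}$$

Since $N_K$ is monotone, there is a constant $C_0$ such that

$$Q\ge\langle\Delta y,\Delta u\rangle-C_0\rho^2\ge-C_0\rho^2. \tag{5}$$

We call the pair $(T,T')$ *$\varepsilon$-steep* if both triples are $\varepsilon$-small and

$$\rho>0,\qquad|\Delta w|\le\varepsilon\rho,\qquad|\Delta v|\le\varepsilon(\rho+\tau).$$

**Lemma 2.2.** *There is $\varepsilon>0$ such that $Q\ge\varepsilon\rho^2$ for every $\varepsilon$-steep pair.*

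**Proof.** *Step 1. For sufficiently small $\varepsilon_1$, every $\varepsilon_1$-steep pair satisfies $|Q|>\varepsilon_1\rho^2$.*

Take an $\varepsilon_1$-steep pair with $|Q|\le\varepsilon_1\rho^2$. Put $e=\Delta x/\rho$ and $\eta=\Delta y/\tau$, with $\eta=0$ if $\tau=0$. Define

$$h=\frac{\Delta v-\langle\Delta v,e\rangle e}{\rho+\tau},\qquad B=\frac{\Delta w\,e^T}{\rho}-\eta h^T,\qquad E=-\frac{Q}{\rho^2}ee^T-he^T-eh^T .$$

Then $E$ is symmetric, $|B|,|E|\le3\varepsilon_1$, and

$$B\Delta x=\Delta w,\qquad B^T\Delta y+E\Delta x=-\Delta v .$$

Consequently $x$ and $x'$ are both stationary, with multipliers $y$ and $y'$, for the data

$$f(z)=\bar f(z)-\langle v+B^Ty,z-x\rangle+\tfrac12\langle E(z-x),z-x\rangle,\qquad G(z)=\bar G(z)+w+B(z-x).$$

These data are within $C\varepsilon_1$ of $\bar g$. For small $\varepsilon_1$ this contradicts uniqueness. We fix such an $\varepsilon_1$.

*Step 2. The sign of $Q$.* Let $\varepsilon$ be much smaller than $\varepsilon_1$, and suppose that an $\varepsilon$-steep pair has $Q<-\varepsilon_1\rho^2$. We shall deform it through $\varepsilon_1$-steep pairs into one with $Q>0$, which Step 1 forbids.

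From $\varepsilon_1\rho^2<|Q|\le\varepsilon\rho(\rho+2\tau)$ we get $\rho\le C\varepsilon\tau$. Hence

$$\bar A^T\Delta y=\Delta v-\Delta\nabla\bar f-(\bar G'(x')-\bar G'(x))^Ty'-(\bar G'(x)-\bar A)^T\Delta y$$

has norm at most $C\varepsilon\tau$. With $\eta=\Delta y/\tau$, the matrix $A=\bar A-\eta\eta^T\bar A$ therefore satisfies $A^T\eta=0$ and $|A-\bar A|\le C\varepsilon$. Put

$$r=\sqrt\varepsilon\,\rho,\qquad\delta_1=(C_0+1)\rho^2/\tau,$$

so that $\delta_1\le C\sqrt\varepsilon\,r$. For $\delta\in[0,\delta_1]$ consider the convex problem

$$\text{minimize }\tfrac12|\xi|^2-\langle y',A\xi\rangle\quad\text{s.t.}\quad|\xi|\le r,\quad u'':=u'+A\xi+\delta\eta\in K .$$

By Lemma 2.1(a), $0$ is interior to $u'+\delta\eta+A(r\mathbb B)-K$. So this problem has a unique solution $\xi$, and it has multipliers. Writing a multiplier as $y''=y'+d$, the optimality conditions read

$$y'+d\in N_K(u''),\qquad-A^Td\in\xi+N_{r\mathbb B}(\xi). \tag{6}$$

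Monotonicity of $N_K$ gives

$$\delta\langle d,\eta\rangle\ge-\langle A^Td,\xi\rangle=|A^Td|\,|\xi| .$$

Treating the cases $|\xi|<r$ and $|\xi|=r$ separately, we obtain

$$|A^Td|\le r+\delta|d|/r\le C\sqrt\varepsilon\,(\rho+|d|). \tag{7}$$

Lemma 2.1(b), applied to $y''$, now shows that $|d|\le C$.

Let $\mathcal C$ be the set of all $(\delta,\xi,d)$ with $\delta\in[0,\delta_1]$ which satisfy (6) and $\langle d,\eta\rangle\ge0$. The last condition is automatic for $\delta>0$, and $(0,0,0)\in\mathcal C$. Thus $\mathcal C$ is compact and has nonempty convex fibres over $[0,\delta_1]$. By (F) it is connected.

Each point of $\mathcal C$ defines a triple $T''=(x',u'',y'')$. By (7),

$$|w''-w'|=|A\xi+\delta\eta|\le C\sqrt\varepsilon\,\rho,\qquad|v''-v'|=|\bar G'(x')^Td|\le C\sqrt\varepsilon\,(\rho+|d|).$$

Moreover $|y''-y|^2\ge\tau^2+|d|^2$, because $\langle d,\eta\rangle\ge0$. Hence $(T,T'')$ is $C\sqrt\varepsilon$-steep, and so $\varepsilon_1$-steep. By Step 1 the continuous function $Q(T,T'')$ has no zero on $\mathcal C$. It is negative at $(0,0,0)$, hence on all of $\mathcal C$.

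On the other hand,

$$\langle y''-y,u''-u\rangle-\langle\Delta y,u''-u'\rangle=\langle y'',u''-u\rangle+\langle y',u'-u''\rangle+\langle y,u-u'\rangle\ge0,$$

and $\langle\Delta y,u''-u'\rangle=\delta\tau$. For $\delta=\delta_1$, (5) yields

$$Q(T,T'')\ge\delta_1\tau-C_0\rho^2=\rho^2>0,$$

a contradiction. □

**Proof of Theorem 2.1.** Take $\varepsilon<R$ as in Lemma 2.2 and write $g_i-\bar g=(\varphi_i,H_i)$. For small $\mu$ the points $x_i$ are close to $0$, and Lemma 2.1(b) gives the bound $M$. The triples $(x_i,G_i(x_i),y_i)$ have residuals

$$v_i=-\nabla\varphi_i(x_i)-H_i'(x_i)^Ty_i,\qquad w_i=H_i(x_i),$$

so they are $\varepsilon$-small. Put $d=\|g_2-g_1\|$, $b=G_2(x_1)-G_1(x_1)$ and $D=H_2'(x_2)$. Then $|b|\le d$, $|D|\le\mu$, and

$$|\Delta v+D^T\Delta y|\le(1+M)(d+\mu\rho),\qquad|\Delta w-b-D\Delta x|\le\mu\rho^2 .$$

The terms containing $D$ cancel in $Q$. Hence, with $C$ independent of $\mu$,

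$$|Q-\langle\Delta y,b\rangle|\le C(d\rho+\mu\rho^2). \tag{8}$$

Suppose first that $d<\mu\rho$. For small $\mu$ the pair is $\varepsilon$-steep, and Lemma 2.2 and (8) give $\langle\Delta y,b\rangle\ge\frac12\varepsilon\rho^2$. So (3) holds with $\gamma=2/\varepsilon$. Fix such a $\mu$.

If instead $\rho\le d/\mu$, then (5) and (8) bound $\langle\Delta y,b\rangle$ below by a constant multiple of $-d^2$. So (3) holds for sufficiently large $\Gamma$. □

For $w\in\mathbb R^m$ we write $g+w=(f,G+w)$.

**Corollary 2.1.** *Suppose* (H).

(a) *On $U_\mu$ we have $|x(g_1)-x(g_2)|\le C\|g_1-g_2\|^{1/2}$.*

(b) *For $g_1,g_2\in U_{\mu/3}$ there is $w\in\mathbb R^m$ such that $|w|\le\|g_1-g_2\|$ and $|x(g_2)-x(g_1+w)|\le2\sqrt\Gamma\,\|g_1-g_2\|$.*

(c) *The mapping $x(\cdot)$ is absolutely continuous on every segment in $U_\mu$.*

**Proof.** Part (a) is immediate from (3). For (b) take $w=(G_2-G_1)(x(g_2))$ and apply (3) to $g_2$ and $g_1+w$, in this order. The scalar product then vanishes.

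For (c) let $x_\lambda=x(g_1+\lambda(g_2-g_1))$, choose multipliers $y_\lambda$, and put $\psi(\lambda)=\langle y_\lambda,(G_2-G_1)(x_\lambda)\rangle$. For $\Delta\lambda>0$, (3) gives

$$|\Delta x|^2\le\gamma\,\Delta\lambda\,(\Delta\psi+C|\Delta x|)+C(\Delta\lambda)^2 .$$

Hence $|\Delta x|^2\le\Delta\lambda\,\Delta\chi$, where $\chi(\lambda)=2\gamma\psi(\lambda)+C\lambda$. This function is bounded, and the inequality forces it to be nondecreasing. For disjoint intervals, the Cauchy–Schwarz inequality yields $\sum|\Delta x|\le C(\sum\Delta\lambda)^{1/2}$. □

**Remark 2.1.** Let $\bar f$ be $\frac12|x|^2$ plus an affine function, let $\bar G$ be affine, and let Robinson's condition hold at the minimizer. Then (H) holds. Indeed, take $R$ small. By Robinson's stability theorem [20], $P(g)$ has feasible points tending to $\bar x$ as $g\to\bar g$. So its minimizers over $R\mathbb B$ tend to $\bar x$ and are stationary. For two stationary solutions in $R\mathbb B$, identity (4), written for $g$, and Lemma 2.1(b) give $0\ge(1-C\|g-\bar g\|)|\Delta x|^2$.

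## 3. Lipschitz continuity in the mean

For $g\in U_{\mu/3}$ we define the condition number with respect to all $C^2$-perturbations,

$$\operatorname{cond}(g)=\limsup_{0<\|h\|\to0}\frac{|x(g+h)-x(g)|}{\|h\|}\in[0,\infty].$$

It is a Borel function of $g$, being a decreasing limit of lower semicontinuous functions.

Let $\Pi_\nu$ be the open cube of all $\pi=(a,b,B)$ with entries in $(-\nu,\nu)$, and let $\operatorname{Prob}$ denote normalized Lebesgue measure on $\Pi_\nu$. We fix $\nu_0\le1$ so small that every $\pi$ whose entries are at most $2(1+M+R)\nu_0$ in modulus changes the data by less than $\mu/6$.

**Theorem 3.1** (Cubic law). *Suppose* (H). *There is a constant $C$ such that for all $g,g_1,g_2\in U_{\mu/6}$, all $\nu\in(0,\nu_0]$ and all $L>0$:*

(i) $\operatorname{Prob}\{\operatorname{cond}(g+\pi)>L\}\le C\nu^{-2}L^{-3}$;

(ii) $\operatorname{Prob}\{|x(g_1+\pi)-x(g_2+\pi)|>L\|g_1-g_2\|\}\le C\nu^{-2}L^{-3}$.

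The exceptional set in (ii) may depend on $g_1$ and $g_2$, but the bound does not.

**Corollary 3.1.** *Suppose* (H), *and let $0<\nu\le\nu_0$.*

(a) *For $g\in U_{\mu/6}$, the mapping $\pi\mapsto x(g+\pi)$ belongs to $W^{1,q}(\Pi_\nu)$ for all $q\in[1,3)$.*

(b) *Let $\Omega\subset\mathbb R^d$ be open and bounded, and let $p\mapsto g_p\in U_{\mu/6}$ be Lipschitz on $\Omega$ with respect to $\|\cdot\|$. Then, for almost every $\pi\in\Pi_\nu$, the mapping $p\mapsto x(g_p+\pi)$ belongs to $W^{1,q}(\Omega)$ for all $q\in[1,3)$. If $\Omega$ is an interval, this path has finite length and is Hölder continuous of every order below $2/3$.*

By Remark 2.1, part (a) applies to the projection of a point $a$ onto $\{x:Ax+b\in K\}$. As a function of $(a,b,A)$, this projection lies in $W^{1,q}_{\rm loc}$ for all $q<3$ on the open set where Robinson's condition holds.

The proof of the theorem rests on two lemmas. The first reduces it to an estimate for the partial derivatives $\partial x_i/\partial b_j$.

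**Lemma 3.1.** *Let $g\in U_{\mu/6}$ and $\nu\le\nu_0$. The mapping $\pi\mapsto x(g+\pi)$ is differentiable almost everywhere in $\Pi_\nu$. At each point of differentiability,*

$$|\partial_bx|\le\operatorname{cond}(g+\pi)\le|\partial_bx|+2\sqrt\Gamma . \tag{9}$$

**Proof.** Fix $a$ and $B$, and choose a multiplier $y(b)$ for each $b$. By (3), the mapping $S(b)=\gamma y(b)+\Gamma b$ satisfies $\langle\Delta S,\Delta b\rangle\ge|\Delta x|^2$. In particular it is monotone. A monotone mapping on an open subset of $\mathbb R^m$ is differentiable almost everywhere (Mignot [16]).

So at almost every $b$ the difference quotients of $x$ with respect to $b$ are bounded. By Corollary 2.1(b), $\operatorname{cond}(g+\pi)$ is finite at such points. The theorems of Fubini and Stepanov give the first assertion. The left inequality in (9) is obvious, and the right one follows from Corollary 2.1(b). □

The second lemma is the main step. To estimate $\partial x_i/\partial b_j$ we vary only three entries of $\pi$.

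**Lemma 3.2.** *Let $g\in U_{\mu/3}$ and $\nu\le\nu_0$, and fix indices $i,j$. Let $X(\alpha,\beta,t)$ be the $i$th coordinate of $x(g+\pi)$, where $a_i=\alpha$, $b_j=\beta$, $B_{ji}=t$, and all other entries of $\pi$ vanish. Let $E$ be the set of points of $(-\nu,\nu)^3$ at which $X$ is differentiable and $|\partial_\beta X|>L$. If $L^2\ge2\Gamma$, then*

$$\operatorname{vol}(E)\le C\nu L^{-3}.$$

**Proof.** Denote the perturbed problem by $P_t(\alpha,\beta)$. With coordinate vectors $e_i\in\mathbb R^n$ and $e_j\in\mathbb R^m$, its stationarity conditions are

$$\nabla f(x)+G'(x)^Ty=(\alpha-ty_j)e_i,\qquad y\in N_K\bigl(G(x)+(\beta+tx_i)e_j\bigr).$$

Write $\sigma=y_j$. Then $(x,y)$ satisfies these conditions if and only if it satisfies those of $P_0(v,s)$, where

$$\alpha=v+t\sigma,\qquad\beta=s-tx_i . \tag{10}$$

Put $\omega=(1+M+R)\nu$. Let $\Sigma$ be the set of all $(v,s,x,\sigma)$ such that $|v|,|s|<\omega$, the point $x$ is the stationary solution of $P_0(v,s)$ in $R\mathbb B$, and $\sigma=y_j$ for one of its multipliers.

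The set $\Sigma$ does not depend on $t$. For each $|t|<\nu$, its image under (10) contains $(-\nu,\nu)^2$ and lies in $(-2\omega,2\omega)^2$. Applying (3) to two problems with the same $t$, we find that any two points of $\Sigma$ satisfy

$$|\Delta x|^2\le\gamma\,\Delta\sigma\,\Delta\beta+\Gamma(\Delta\beta)^2+C(\Delta\alpha)^2\qquad\text{for all }|t|<\nu. \tag{11}$$

*Step 1. $\Sigma$ is a Lipschitz surface.* Put $\zeta=\gamma\sigma+(\Gamma+1)s$. For $t=0$, (11) becomes

$$|\Delta x|^2+(\Delta s)^2\le\Delta\zeta\,\Delta s+C(\Delta v)^2 . \tag{12}$$

Thus $x$, $s$ and $\sigma$ are functions of $(\zeta,v)$ with Lipschitz constant at most $C$. Their domain $Z$ lies in $[-C,C]\times(-\omega,\omega)$.

We claim that $Z$ is open. The values of $\zeta$ belonging to a given $(v,s)$ form a nonempty compact interval $I(v,s)$. The multifunction $I$ is bounded and has closed graph. Let $\zeta_0\in I(v_0,s_0)$, and choose $-\omega<s_-<s_0<s_+<\omega$. By (12),

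$$\max I(v,s_-)<\zeta<\min I(v,s_+)$$

holds at $(\zeta_0,v_0)$. By upper semicontinuity it holds for all nearby $(\zeta,v)$. By (F), $\zeta\in I(v,s)$ for some $s\in[s_-,s_+]$. This proves the claim.

*Step 2. A symmetry relation.* For Lipschitz functions $\varphi,\psi$ on $Z$ put

$$\{\varphi,\psi\}=\partial_\zeta\varphi\,\partial_v\psi-\partial_v\varphi\,\partial_\zeta\psi .$$

The function $u=G(x)+se_j$ maps $Z$ into $K$. Let $z\in Z$ be a point at which $x$ and $s$ are differentiable, and let $y$ be a corresponding multiplier with $y_j=\sigma(z)$. Then $\langle y,u(\cdot)\rangle$ has a maximum at $z$. Hence $\langle y,G'(x)\,dx\rangle+\sigma\,ds=0$ at $z$. Together with stationarity this gives

$$d(f\circ x)=v\,dx_i+\sigma\,ds\qquad\text{a.e. in }Z.$$

For Lipschitz functions, $d(\varphi\,d\psi)=d\varphi\wedge d\psi$ in the sense of distributions. Taking the exterior derivative, we obtain

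$$\{v,x_i\}+\{\sigma,s\}=0\qquad\text{a.e. in }Z. \tag{13}$$

Let $Z_0\subset Z$ be the set of full measure on which $x,s,\sigma$ are differentiable and (13) holds.

*Step 3. The Jacobian as a function of $t$.* For fixed $t$, (10) defines a Lipschitz mapping $\Psi_t=(\alpha,\beta)$ on $Z$. At a point of $Z_0$ its Jacobian is, up to sign,

$$D(t)=\{\beta,\alpha\}=\{s,v\}+t\bigl(\{s,\sigma\}-\{x_i,v\}\bigr)-t^2\{x_i,\sigma\}.$$

By (13), $\{s,\sigma\}=-\{x_i,v\}$. Therefore

$$D'(t)=-2\{x_i,v\}-2t\{x_i,\sigma\}=-2\{x_i,\alpha\}.$$

Now $x_i(z)=X(\Psi_t(z),t)$ for all $z\in Z$. If $z\in Z_0$ and $X$ is differentiable at $(\Psi_t(z),t)$, the chain rule gives $\{x_i,\alpha\}=\partial_\beta X\cdot D(t)$. When $D(t)\ne0$, this means

$$\partial_\beta X=-\frac12\,\frac{D'(t)}{D(t)} . \tag{14}$$

Next we apply (11) to $z$ and $z+\lambda h$, where $h=(\partial_v\alpha,-\partial_\zeta\alpha)$, divide by $\lambda^2$, and let $\lambda\to0$. The derivative of a function $\varphi$ in the direction $h$ is $\{\varphi,\alpha\}$. We have $\{\alpha,\alpha\}=0$, and $\{\sigma,\alpha\}=\partial_\zeta\sigma$ is bounded by $C$. Hence

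$$\tfrac14D'(t)^2\le C|D(t)|+\Gamma D(t)^2 . \tag{15}$$

*Step 4. Integration.* For $z\in Z_0$ let

$$W(z)=\{t\in(-\nu,\nu):\ |D'(t)|>2L|D(t)|>0\}.$$

Since $L^2\ge2\Gamma$, (15) gives $|D(t)|\le CL^{-2}$ on $W(z)$.

If $W(z)$ is nonempty, $D$ is a polynomial of degree one or two. Then $D'/D=\sum_k(t-t_k)^{-1}$, the sum being taken over its complex zeros. Each point of $W(z)$ is therefore within $1/L$ of a zero, and $W(z)$ has length at most $4/L$. Consequently,

$$\int_{W(z)}|D(t)|\,dt\le CL^{-3}.$$

By the area formula, $\Psi_t$ maps $Z\setminus Z_0$ and $\{z\in Z_0:D(t)=0\}$ to null sets. So by (14) the section of $E$ at height $t$ is contained, up to a null set, in the image under $\Psi_t$ of $\{z\in Z_0:t\in W(z)\}$. The area formula and Fubini's theorem give

$$\operatorname{vol}(E)\le\int_{Z_0}\int_{W(z)}|D(t)|\,dt\,dz\le C\operatorname{vol}(Z)L^{-3}\le C\nu L^{-3}.\qquad\square$$

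**Proof of Theorem 3.1.** (i) Since $\nu\le1$, we may assume that $L$ exceeds any given constant. By Lemma 3.1, almost every $\pi$ with $\operatorname{cond}(g+\pi)>L$ is a point of differentiability at which

$$|\partial x_i/\partial b_j|>L/(2\sqrt{mn})\qquad\text{for some } i,j.$$

For given $i,j$, fix all entries of $\pi$ except $a_i,b_j,B_{ji}$, and absorb them into $g$. By Lemma 3.2, the conditional probability of this event is at most $C\nu L^{-3}/(2\nu)^3$. We integrate over the fixed entries and sum over $i,j$.

(ii) We may assume $\|g_1-g_2\|>0$. Put $g^\lambda=g_1+\lambda(g_2-g_1)$. By Corollary 2.1(c), for every $\pi\in\Pi_\nu$,

$$|x(g_1+\pi)-x(g_2+\pi)|\le\|g_1-g_2\|\int_0^1\operatorname{cond}(g^\lambda+\pi)\,d\lambda . \tag{16}$$

Let $E$ be the event in (ii), and let $p$ be its probability. By (i), for each $\lambda$,

$$\int_E\operatorname{cond}(g^\lambda+\pi)\,d\operatorname{Prob}\le\int_0^\infty\min\{p,C\nu^{-2}r^{-3}\}\,dr\le C\nu^{-2/3}p^{2/3}.$$

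Integrating (16) over $E$ gives $Lp\le C\nu^{-2/3}p^{2/3}$, which is the assertion. □

**Proof of Corollary 3.1.** The mapping in (a) is continuous, and it is absolutely continuous on segments. Its partial derivatives are bounded by $C\operatorname{cond}(g+\pi)$, which lies in $L^q$ by Theorem 3.1(i).

For (b) let $1<q<3$. By Theorem 3.1(ii),

$$\int_{\Pi_\nu}|x(g_p+\pi)-x(g_{p'}+\pi)|^q\,d\pi\le C|p-p'|^q,$$

where $C$ now depends also on $q$, $\nu$ and the family. Form the difference quotients of step $1/k$ in the coordinate directions of $p$, extended by zero where they are undefined. By Fubini's theorem and Fatou's lemma, for almost every $\pi$ they have a subsequence which is bounded in $L^q(\Omega)$. Its weak limits are the distributional derivatives.

Now let $q$ run through a sequence tending to $3$. On an interval, a continuous function in $W^{1,q}$ has finite variation and is Hölder continuous of order $1-1/q$. □

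## 4. The exact exponents

We first consider nonlinear programs, that is,

$$K=\{0\}^l\times(-\infty,0]^{m-l}. \tag{17}$$

Let $I=\{i:\bar G_i(\bar x)=0\}$ be the active set, equations included, and let $k=|I|$. Call an index set $J$ *admissible* if $\{1,\dots,l\}\subset J\subset I$ and some multiplier of $\bar x$ vanishes outside $J$. We write $A_J$ for the matrix formed by the rows of $A$ with indices in $J$. The relevant general position condition is:

(GP) *$\bar A_J$ has linearly independent rows for every admissible $J$ with $|J|\le n$.*

For $k\le n$ this is LICQ. For $k>n$ it may hold although LICQ cannot.

**Theorem 4.1.** *Let $K$ be given by* (17), *and suppose* (H).

(i) *If* (GP) *holds, then $x(\cdot)$ is Lipschitz continuous on a neighborhood of $\bar g$.*

(ii) *If* (GP) *fails, then on no neighborhood of $\bar g$ is $x(\cdot)$ Hölder continuous of an order above $1/2$. Moreover, put*

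$$q^*=3+\max\{0,n-k\}.$$

*For each sufficiently small $\nu$ there are $c,C>0$, depending on $\nu$, such that for all large $L$,*

$$cL^{-q^*}\le\operatorname{Prob}\{\operatorname{cond}(\bar g+\pi)>L\}\le CL^{-q^*}.$$

Part (i) is close to the constant rank theorems in [14, 19]. Part (ii) shows that for $k\le n$ the assumption of LICQ in [11, Theorem 3.2] is necessary, even for the primal estimate (1) alone.

Robinson's example [21], reproduced in [15, Example 3.1], has $n=k=4$ and dependent active gradients. So $q^*=3$ there, and the exponent in Theorem 3.1(i) cannot be increased. By (9), Corollary 3.1(a) fails for $q=3$ in that example. The exponent in Theorem 3.1(ii) cannot be increased either, since a larger one would bound the difference quotients with respect to $b$ in $L^3$.

The second theorem shows that the order $2/3$ is also optimal.

**Theorem 4.2.** *Let $n=m=2$ and $g_p=(f,G_p)$, where*

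$$f(x)=\tfrac12|x|^2+x_2,\qquad G_p(x)=(p+px_1,\ x_2),\qquad p\in\mathbb R .$$

*There is a closed convex set $K\subset\mathbb R^2$ such that* (H) *holds for $\bar g=g_0$ and $\bar x=0$, and the following is true. For each small $\delta>0$ and every sufficiently small $\pi$, the path $p\mapsto x(g_p+\pi)$, $|p|<\delta$, is not Hölder continuous of any order above $2/3$.*

For Theorem 4.1 we need uniform estimates at nondegenerate points. Let $s(A_J)$ be the smallest singular value of $A_J$, with $s(A_\emptyset)=1$. Empty determinants equal $1$.

**Lemma 4.1.** *Let $K$ be given by* (17), *and suppose* (H). *Let $g\in U_{\mu/3}$, $x=x(g)$ and $A=G'(x)$, and let $J$ be the active set at $x$. Suppose that $A_J$ has independent rows and that the multiplier satisfies $y_i>0$ for all $i\in J$ with $i>l$. Put*

$$H=\nabla^2f(x)+\sum_iy_i\nabla^2G_i(x),\qquad\mathcal M=\begin{pmatrix}H&A_J^T\\A_J&0\end{pmatrix}.$$

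*Then*

$$c\det(A_JA_J^T)\le|\det\mathcal M|\le C\det(A_JA_J^T),\qquad\operatorname{cond}(g)\le C/s(A_J).$$

*If $J\ne\emptyset$, then also $\operatorname{cond}(g)\ge1/s(A_J)$.*

**Proof.** Let $P$ be the orthogonal projection onto $V=\ker A_J$, and put $H_V=PH|_V$. Given $\xi\in V$, choose a $C^1$-curve $x_\lambda$ in $\{G_J=0\}$ with $x_0=x$ and initial velocity $\xi$. Choose $d$, supported in $J$, with $H\xi+A^Td=H_V\xi$.

For small $\lambda$, the point $x_\lambda$ is stationary, with multiplier $y+\lambda d$, for the objective $f-\langle a_\lambda,\cdot\rangle$, where $a_\lambda=\lambda H_V\xi+o(\lambda)$. So (3) gives $|\xi|\le C|H_V\xi|$. Since $|H|\le C$ and $|\det\mathcal M|=\det(A_JA_J^T)\,|\det H_V|$, the first assertion follows.

By the classical implicit function theorem, $w\mapsto x(g+w)$ is differentiable at $0$. Its derivative $\xi$ in the direction $w$ is determined by $A_J\xi=-w_J$ and $PH\xi=0$. With the pseudoinverse $A_J^+$, this gives

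$$|A_J^+w_J|\le|\xi|\le C|A_J^+w_J| .$$

Corollary 2.1(b) completes the proof. □

**Proof of Theorem 4.1.** We use Kojima's coordinates [13]. For $z\in\mathbb R^m$ put $(y_i,u_i)=(z_i,0)$ if $i\le l$, and $(y_i,u_i)=(\max\{z_i,0\},\min\{z_i,0\})$ if $i>l$. For given $g$ define

$$\Phi(x,z,B)=\bigl(\nabla f(x)+A^Ty,\ \ u-G(x)-Bx,\ \ B\bigr),\qquad A=G'(x)+B .$$

Then $x$ is stationary for $g+\pi$ if and only if $\Phi(x,z,B)=\pi$ for some $z$. For $g\in U_{\mu/6}$, $\pi\in\Pi_\nu$ and $|x|\le R$, these $z$ are uniformly bounded.

For $J\supset\{1,\dots,l\}$ let $O_J$ be the open set on which $z_i>0$ for $i\in J$ with $i>l$, and $z_i<0$ for $i\notin J$. The mapping $\Phi$ is locally Lipschitz. For $z\in O_J$ it is of class $C^1$, with Jacobian $\pm\det\mathcal M$, where $\mathcal M$ is formed for the data $g+\pi$.

By the area formula, the images of the boundaries of these sets and of the critical points are null. Hence, for almost every $\pi\in\Pi_\nu$, Lemma 4.1 applies to $g+\pi$ with some $J$ satisfying $|J|\le n$. If $\|g-\bar g\|$ and $\nu$ are small, this $J$ is admissible. Indeed, inactive constraints stay inactive, and limits of multipliers are multipliers.

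(i) Under (GP), $s(A_J)\ge c$ for all these $J$. So $\operatorname{cond}(g+\pi)\le C$ for every $g$ near $\bar g$ and almost every small $\pi$. By (16) and Fubini's theorem,

$$|x(g_1+\pi)-x(g_2+\pi)|\le C\|g_1-g_2\|$$

for almost every small $\pi$. Let $\pi\to0$ and use continuity.

(ii) Take $g=\bar g$.

*Upper bound.* Let $j=|J|\le\min\{n,k\}$. If $\operatorname{cond}(\bar g+\pi)>L$ with $L$ large, then $j\ge1$ and $s(A_J)<C/L$. This has two consequences. First, $|\det\mathcal M|\le CL^{-2}$. Second, some row of $A_J$ is within $C/L$ of the span of the other $j-1$ rows. For fixed $(x,z)$, the second condition confines $B$ to a set of volume at most $CL^{-(n-j+1)}$. By the area formula, the corresponding $\pi$ fill a volume of at most $CL^{-(n-j+3)}\le CL^{-q^*}$.

*Lower bound.* There is an admissible $J$ with $|J|\le n$ for which $\bar A_J$ has dependent rows. Enlarging $J$ within $I$ preserves admissibility and dependence, so we may assume $|J|=j=\min\{n,k\}$. Let $\bar y$ be a multiplier vanishing outside $J$. Then $\bar z=\bar y+\bar u$ lies in the closure of $O_J$, and $\Phi(0,\bar z,0)=0$.

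Matrices of rank $j-1$ are dense among those of rank at most $j-1$. We can therefore choose $z^0\in O_J$ and $B^0$ such that $\Phi(0,z^0,B^0)\in\Pi_\nu$ and $(\bar A+B^0)_J$ has rank $j-1$.

On a small neighborhood of $(0,z^0,B^0)$, the values of $\Phi$ stay in $\Pi_\nu$, and $j-1$ fixed rows of $A_J$ stay uniformly independent. Let $d$ be the distance of the remaining row from their span. For large $L$, the part of this neighborhood on which $1/(2L)<d<1/L$ has volume at least $cL^{-(n-j+1)}$. On that part, Lemma 4.1 gives

$$|\det\mathcal M|\ge cL^{-2},\qquad\operatorname{cond}(\bar g+\pi)\ge1/d>L .$$

Moreover $\Phi$ is injective there, since $x$ is unique by strong stability and $z$ is unique by linear independence. The area formula gives the lower bound.

*The Hölder order.* With the same $J$, choose a unit vector $e$ with $\bar A_Je=0$, and choose $\eta\ne0$, supported in $J$, with $\bar A^T\eta=0$. Fix $y$ close to $\bar y$, supported in $J$, with $y_i>0$ for $i\in J$, $i>l$. Scale $\eta$ so that $y'=y+\eta$ satisfies the same sign conditions. For small $\rho>0$ put $x'=\rho e$ and

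$$r=\nabla\bar f(x')+\bar G'(x')^Ty'-\nabla\bar f(0)-\bar A^Ty,\qquad B=-\frac{\eta r^T}{|\eta|^2},\qquad a=\nabla\bar f(0)+(\bar A+B)^Ty .$$

Then $r$ and $B$ are $O(\rho)$. Let $b_J=0$ and $b'_J=-(\bar G(x')+Bx')_J$, which is $O(\rho^2)$. For $i\notin J$ let $b_i=b_i'$ be a fixed small negative number.

Now $0$ is stationary for $\bar g+(a,b,B)$, with multiplier $y$, and $x'$ is stationary for $\bar g+(a,b',B)$, with multiplier $y'$. Both problems can be placed in any given neighborhood of $\bar g$. Their data differ by $O(\rho^2)$, while their solutions differ by $\rho$. □

**Proof of Theorem 4.2.** Let $K=\{u:u_2\ge\theta(u_1)\}$, where

$$\theta(r)=\sum_{k\ge1}k^{-2}2^{-k}\sum_{|j|\le2^k}\bigl(|r-j2^{-k}|-|j2^{-k}|\bigr).$$

The function $\theta$ is convex, even and Lipschitz, and $\theta(0)=0$. Its derivative jumps by at least $k^{-2}2^{-k}$ at each point $j2^{-k}\in[-1,1]$. Remark 2.1 gives (H).

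Fix a small $\pi=(a,b,B)$ and put

$$A(p)=\operatorname{diag}(p,1)+B,\qquad\kappa=\frac{B_{12}}{1+B_{22}},\qquad p_0=\kappa B_{21}-B_{11}.$$

We may assume $|p_0|<\delta$. Note that

$$(1,-\kappa)A(p)=(p-p_0,0),\qquad\det A(p)=(1+B_{22})(p-p_0).$$

Let $x(p)$ be the solution, $u(p)=A(p)x(p)+pe_1+b$ the value of the constraint mapping, and $y(p)$ a multiplier. Then

$$x(p)+e_2-a+A(p)^Ty(p)=0 . \tag{18}$$

Since $x(p)$ and $a$ are small, $c\le|y(p)|\le M$. Hence $u_2=\theta(u_1)$ and $-y_2\ge c$, and the slope $s(p)=-y_1/y_2$ belongs to $\partial\theta(u_1(p))$. For $p>p_0$ the matrix $A(p)$ is invertible, so $y(p)$ and $s(p)$ are continuous there. Multiplying $u(p)$ by $(1,-\kappa)$, we get

$$u_1(p)-\kappa\,\theta(u_1(p))=(p-p_0)(1+x_1(p))+\text{const}. \tag{19}$$

As $\kappa$ and $x_1$ are small, $u_1(p)-u_1(p_0)$ lies between $c(p-p_0)$ and $C(p-p_0)$ for $p>p_0$.

For large $k$ choose $r=j2^{-k}$ with $2^{-k}\le r-u_1(p_0)\le2^{1-k}$, and put

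$$p''=\inf\{p>p_0:u_1(p)>r\},\qquad p'=\sup\{p\in[p_0,p'']:u_1(p)<r\}.$$

Then $u_1(p')=u_1(p'')=r$, and both $p'-p_0$ and $p''-p_0$ lie between $c2^{-k}$ and $C2^{-k}$. By continuity, $s(p')\le\theta'_-(r)$ and $s(p'')\ge\theta'_+(r)$. With $\Delta$ denoting the increment from $p'$ to $p''$, it follows that

$$|\Delta y|\ge ck^{-2}2^{-k}.$$

By (19), $(1+x_1(p''))\Delta p=-(p'-p_0)\Delta x_1$. Hence

$$\Delta p\le C2^{-k}|\Delta x| .$$

By (18), $A(p'')^T\Delta y=-\Delta x-y_1(p')\,\Delta p\,e_1$. The smallest singular value of $A(p'')$ is at least $c2^{-k}$, so

$$|\Delta x|\ge ck^{-2}2^{-2k}.$$

In particular $\Delta p>0$. For $2/3<\lambda\le1$ we conclude that

$$\frac{|\Delta x|}{(\Delta p)^\lambda}\ge c\,2^{k\lambda}|\Delta x|^{1-\lambda}\ge c\,k^{-2}\,2^{k(3\lambda-2)}\longrightarrow\infty\qquad(k\to\infty).\qquad\square$$

**Remark 4.1.** The exceptional null set in Corollary 3.1(b) cannot be omitted, even for quadratic programs. The problems

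$$\text{minimize }\tfrac12|x|^2+x_2\quad\text{s.t.}\quad\pm\bigl(px_1-p^2\sin(1/p)\bigr)\le x_2,$$

extended by continuity to $p=0$, form a Lipschitz family, and (H) holds at $p=0$ by Remark 2.1. The solution path $x(p)=(p\sin(1/p),0)$ has infinite length.
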